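# The Near Optimality of Knapsack Cuts among Small Linear Programming Formulations for a Class of Random Sparse Integer Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

Boyd used Fenchel cuts to optimize over the intersection of the knapsack polyhedra defined by the individual constraints of an integer program. We prove that, for a class of random sparse 0/1 programs, no small linear programming formulation built from the constraints gives an appreciably better bound. The programs have $n$ variables, $m$ constraints with $(\log n)^{30}\le m\le n^{\delta}$, uniformly distributed data, and a bounded number of nonzeros per column. A positive fraction of the columns have a single nonzero. Let $\mu_2$ be the mean square number of nonzeros in a column. For every $\varepsilon>0$ and sufficiently small $\delta$, with high probability the knapsack cuts close a fraction at least $1/\mu_2-\varepsilon$ of the integrality gap. After adding any formulation that has at most $\exp(m^{1/14})$ inequalities and is chosen without seeing the objective, the fraction is still at most $1/\mu_2+\varepsilon$. The formulation may use auxiliary variables.

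## 1 Introduction

In 1983 Crowder, Johnson, and Padberg [10] solved a collection of large 0/1 programs with cutting planes derived from one constraint at a time. Each constraint defines a knapsack polyhedron, and they argued that for a sparse program the intersection of these polyhedra should be a good substitute for the integer hull. Their cuts described only part of each polyhedron. Boyd [6] completed the experiment with Fenchel cuts, which separate exactly, and computed the true optimum over the intersection for all but one of his test problems. On the four largest he closed between 76 and 99.5 percent of the integrality gap.

This success raises the question of whether the intersection is the right relaxation to aim for. One could also generate cuts from many constraints at once, apply lift-and-project methods, or invent a new formulation with auxiliary variables. Can any linear program of manageable size do substantially better?

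Earlier analyses concern particular relaxations. Worst-case ratios for sparse packing problems are given by Bansal et al. [1] and by Dey, Molinaro, and Wang [11]. For random programs with a fixed number of constraints, the gap of the linear programming relaxation is $O((\log n)^2/n)$ by work of Lueker [20], Goldberg and Marchetti-Spaccamela [16], and Dyer and Frieze [13]. Borst et al. [4, 5] obtained bounds polynomial in the number of constraints, and Dey, Molinaro, and Xu [12] study dual decomposition on random two-stage programs.

Limits on all formulations go back to Yannakakis [27]. Exact descriptions must be large for some knapsack polytopes [26] and for stable set polytopes of random graphs [7]. The closest results to ours concern constraint satisfaction. There the theorems of Chan et al. [9] and of Kothari, Meka, and Raghavendra [18], combined with that of Ghosh and Tulsiani [15], show that the basic local relaxation has the best worst-case ratio among linear programs of polynomial size. Brown-Cohen and Raghavendra [8] treat random instances. In that setting every 0/1 point is feasible and the instance enters through the objective. In ours the formulation may be tailored to the constraints, and it is judged on a typical objective.

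In this paper we show that, for a class of random sparse programs, Boyd's bound is nearly the best obtainable from any formulation with at most $\exp(m^{1/14})$ inequalities that does not depend on the objective. The class is defined in Section 2. Its main restrictions are that the number $m$ of constraints lies between a power of $\log n$ and a small power of $n$, and that a positive fraction of the columns have a single nonzero. Section 3 proves a general theorem which turns a bound on low-degree Fourier coefficients into a limit on all small formulations. Section 4 bounds from below the improvement made by knapsack cuts. The paper concludes by applying the general theorem to show that this improvement cannot be appreciably exceeded.

## 2 Fenchel Cuts and Formulations

We study the problem

$$
(P)\qquad \max\ cx\quad\text{s.t.}\quad Ax\le b,\quad x\in\{0,1\}^n,
$$

where $A$ has rows $a^1,\dots,a^m$ and columns $a_1,\dots,a_n$. For a set $F$ of rows, let $P_F$ be the convex hull of the 0/1 points satisfying those rows. A Fenchel cut for $F$ is an inequality $\lambda x\le\max\{\lambda y:y\in P_F\}$. Every point outside $P_F$ violates such a cut. The cuts for all subproblems with at most $\ell$ rows therefore define

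$$
\mathcal P_\ell=\bigcap_{|F|\le \ell}P_F .
$$

The relaxation solved by Boyd is $\mathcal P_1$.

A polyhedron has *size* at most $s$ if it is a projection of the solution set of a linear system with at most $s$ inequalities and any number of variables and equations. A *formulation* of $(P)$ is a polyhedron in $\mathbb R^n$ containing every feasible point of $(P)$. We write $v(Q)$ for the maximum of $cx$ on $Q$, and $v_{IP}$ and $v_{LP}$ for the values of $(P)$ and its linear programming relaxation. As in [6], strength is measured by

$$
\Delta Gap(Q)=\frac{v_{LP}-v(Q)}{v_{LP}-v_{IP}} .
$$

Let $\mathcal P'$ be defined like $\mathcal P_1$ after rounding every entry of $A$ down to a multiple of $n^{-2}$. The dynamic programming network of a rounded row has $O(n^4)$ arcs, and its unit flows project onto the knapsack polyhedron. This gives the following.

**Observation 1** *The formulation $\mathcal P'$ has size $O(mn^4)$ and contains $\mathcal P_1$. Every 0/1 solution of the rounded row $i$ satisfies $a^ix\le b_i+1/n$.*

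We now define the random programs. Fix $k$ and a random variable $\kappa$ on $\{1,\dots,k\}$ with $\Pr(\kappa=1)>0$. Put

$$
\mu_1=\mathbb E\kappa,\qquad \mu_2=\mathbb E\kappa^2,\qquad D=\frac nm,\qquad L=\log D,\qquad \Gamma=\frac{3mL^2}{\pi^2D}.
$$

Column $j$ draws a copy $\kappa_j$ of $\kappa$ and a uniformly random support of $\kappa_j$ rows. Its entries in those rows are uniform on $[-1,1]$. Each $c_j$ is uniform on $[-1,1]$, and each $b_i$ is uniform on $[-\mu_1D/(12k),\,0]$. All choices are independent. The range of $b$ is one in which the constraints are binding.

An event holds *with high probability* (w.h.p.) if its probability tends to 1 as $n\to\infty$. Implied constants may depend on the law of $\kappa$ and on $\varepsilon$.

**Theorem 1** *For every $\varepsilon>0$ there is a $\delta>0$ with the following property. Let $(\log n)^{30}\le m\le n^\delta$ and $\ell=\lfloor m^{1/14}/(\log n)^2\rfloor$. Let $\mathcal R$ be a formulation of size at most $\exp(m^{1/14})$, chosen by any measurable rule from $A$ and $b$. Then w.h.p. $|v_{LP}-v_{IP}-\Gamma|\le\varepsilon\Gamma$ and*

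$$
\frac1{\mu_2}-\varepsilon\ \le\ \Delta Gap(\mathcal P')\ \le\ \Delta Gap(\mathcal P_1)\ \le\ \Delta Gap(\mathcal R\cap\mathcal P_\ell)\ \le\ \frac1{\mu_2}+\varepsilon .
$$

The last inequality is the main result. It places no limit on the computation used to find $\mathcal R$. It covers every formulation of polynomial size built from $A$ and $b$, and also $\ell$ levels of the Sherali–Adams hierarchy, whose size is $n^{O(\ell)}$. For $m=\lfloor n^\delta\rfloor$ it covers sizes up to $\exp(n^{\Omega(1)})$. Some restriction on the use of $c$ is necessary, since the single inequality $cx\le v_{IP}$ closes the whole gap.

## 3 Bounding the Strength of Formulations

This section shows that a small polytope which contains a sufficiently well spread set of 0/1 points must come close to most vertices of the cube. We need two approximation results first.

Norms of functions on $\mathbb R^N$ refer to the standard Gaussian measure. Write $f=\sum_d f_d$ for the Hermite expansion of $f$ by degree, and put $U_\rho f=\sum_d\rho^df_d$. For polynomials this makes sense for complex $\rho$. For $0\le\rho\le1$,

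$$
U_\rho f(y)=\mathbb E f\big(\rho y+\sqrt{1-\rho^2}\,y'\big) \tag{1}
$$

with $y'$ standard Gaussian, so $U_\rho$ is a contraction on every $L^p$. Nelson's theorem [24] states that

$$
\|U_\rho f\|_p\le\|f\|_2\qquad\text{for } p\ge2,\ \ 0\le\rho\le(p-1)^{-1/2}. \tag{2}
$$

In particular, $\|f_d\|_p\le(p-1)^{d/2}\|f_d\|_2$.

The first result is a Gaussian form of the heat smoothing estimate of Mendel and Naor [23], and it follows their complex analytic approach. The contractivity at complex times used in the proof is known [14].

**Theorem 2** *Let $0<t\le1$ and let $K$ be a positive integer. There is a linear map $\Pi$ from $L^8$ to the real polynomials of degree at most $K$ such that*

$$
\|U_{e^{-t}}f-\Pi f\|_8\le e^{-Kt^3/8}\|f\|_8 .
$$

**Proof.** Let $f$ be a polynomial and write $T_w=U_{e^{-w}}$. For $|\theta|\le\pi/6$ and $s\ge0$ let $u=T_{se^{i\theta}}f$. Gaussian integration by parts gives

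$$
\frac{d}{ds}\mathbb E|u|^8=-8\,\mathrm{Re}\Big(e^{i\theta}\,\mathbb E\big[4|u|^6|\nabla u|^2+3u^2\bar u^4\,\nabla u\cdot\nabla u\big]\Big)\le0,
$$

since $4\cos\theta\ge3$. Hence $\|T_wf\|_8\le\|f\|_8$ on the triangle $|\arg w|\le\pi/6$, $\mathrm{Re}\,w\le2$. On its vertical side, (2) and $e^2\ge7$ give

$$
\|T_wf_{>K}\|_8\le\|T_{w-1}f_{>K}\|_2\le e^{-K}\|f\|_8 .
$$

Let $\omega$ be the harmonic measure of the boundary of the triangle at the point $t$. Then

$$
T_tf=\int e^{K(w^3-t^3)/8}\,T_wf\,d\omega(w).
$$

Define $\Pi f$ as the real part of the same integral taken over the vertical side only, with $f_{\le K}$ in place of $f$. We have $\mathrm{Re}\,w^3=0$ on the slanted sides and $\mathrm{Re}\,w^3\le8$ on the vertical side. The omitted integrand therefore has norm at most $e^{-Kt^3/8}\|f\|_8$ everywhere. The result extends to $L^8$ because polynomials are dense and $f\mapsto f_{\le K}$ is continuous. $\square$

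The next result says that a slightly smoothed function with values in $[0,1]$ is exponentially close to the square of a polynomial whose degree does not depend on $N$. Approximation by low-degree squares was brought to the study of formulations by Lee, Raghavendra, and Steurer [19]. The device of examining a function in a small random neighborhood comes from work on pseudorandom generators [17, 25].

**Theorem 3** *For every $\rho\in(0,1)$ there is a constant $C$ such that, for every $N$, every integer $q\ge3$, and every measurable $f:\mathbb R^N\to[0,1]$, some real polynomial $\psi$ of degree at most $Cq^{13}$ satisfies*

$$
\|U_\rho f-\psi^2\|_4\le2e^{-q}.
$$

**Proof.** Put $H=U_\rho f+e^{-q}$ and $\sigma=(1-\rho^2)/(300q)^2$. For $v\in\mathbb R^N$ let $H_v(y)=H(\sqrt{1-\sigma}\,v+\sqrt\sigma\,y)$. We first approximate $\sqrt{H_v}$. By (1), $H_v=U_{\rho'}f'$, where

$$
f'(y)=e^{-q}+f\big(\rho\sqrt{1-\sigma}\,v+\sqrt{1-\rho^2+\rho^2\sigma}\,y\big),\qquad
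\rho'=\frac{\rho\sqrt\sigma}{\sqrt{1-\rho^2+\rho^2\sigma}}\le\frac1{300q}.
$$

The positive function $g=f'/\mathbb Ef'$ has mean 1 and is at most $e^{q+1}$, so $\|g\|_{1+1/q}\le e$. By Hölder's inequality and (2),

$$
\|g_d\|_2^2=\mathbb E[g\,g_d]\le e\|g_d\|_{q+1}\le e\,q^{d/2}\|g_d\|_2 .
$$

A second use of (2) gives $\|g_d\|_{8q}\le e(3q)^d$.

Now $H_v=(\mathbb Ef')(1+Y)$ with $Y=\sum_{d\ge1}(\rho')^dg_d$. Let $Y_0$ consist of the terms with $d\le q$. Summing geometric series,

$$
\|Y\|_{8q}\le0.03,\qquad \|Y_0\|_{8q}\le0.03,\qquad\|Y-Y_0\|_{8q}\le0.03\cdot100^{-q}.
$$

Let $S$ be the Taylor polynomial of $\sqrt{1+x}$ of degree $q-1$. Then $|\sqrt{1+x}-S(x)|\le|x|^q$ for all $x\ge-1$. For $|x|\le1$ this holds because the nonconstant Taylor coefficients have absolute sum 1, and for $x>1$ it follows from Lagrange's remainder. Hölder's inequality also gives $\|Y^j-Y_0^j\|_8\le j\,0.03^{j-1}\|Y-Y_0\|_{8q}$ for $j\le q$. Consequently

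$$
\big\|\sqrt{H_v}-\sqrt{\mathbb Ef'}\,S(Y_0)\big\|_8\le\sqrt2\,(0.03^q+0.01^q)\le e^{-3q}, \tag{3}
$$

and $S(Y_0)$ is a polynomial of degree at most $q^2$.

To pass from $H_v$ to $H$, let $s_0,\dots,s_{q^2}$ be the extremal points of the Chebyshev polynomial of degree $q^2$ for the interval $[0,1-1/(9q^2)]$. Lagrange interpolation gives weights $\omega_l$ with $\sum_l\omega_ls_l^d=1$ for $0\le d\le q^2$. Their signs alternate, so $\sum_l|\omega_l|$ is the value of that Chebyshev polynomial at 1. Hence

$$
\sum_l|\omega_l|\le\Big(\frac{3q+1}{3q-1}\Big)^{q^2}\le e^q .
$$

The operator $I-\sum_l\omega_lU_{s_l}$ annihilates polynomials of degree at most $q^2$. By (3), it maps $\sqrt{H_v}$ to a function with $L^8$ norm at most $2e^{-2q}$.

Take $v$ and $y$ to be independent standard Gaussians, and condition on $\sqrt{1-\sigma}\,v+\sqrt\sigma\,y$. The conditional expectation of $(U_s\sqrt{H_v})(y)$ is $U_{1-\sigma(1-s)}\sqrt H$ at that point. Conditional expectation is a contraction, so

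$$
\Big\|\sqrt H-\sum_l\omega_lU_{1-\sigma(1-s_l)}\sqrt H\Big\|_8\le2e^{-2q}.
$$

Each operator in this sum is $U_{e^{-t}}$ for some $t$ with $\sigma/(9q^2)\le t\le1$. Apply Theorem 2 to each, with $K=\lceil24q(9q^2/\sigma)^3\rceil=O(q^{13})$. This gives a polynomial $\psi$ of degree at most $K$ with $\|\sqrt H-\psi\|_8\le4e^{-2q}$. Finally,

$$
\|H-\psi^2\|_4\le\|\sqrt H-\psi\|_8\,\|\sqrt H+\psi\|_8\le12e^{-2q}\le e^{-q}.\qquad\square
$$

We return to the cube $\{0,1\}^N$, where expectations are uniform unless indicated and $\oplus$ is addition modulo 2. Let $\chi_S(x)=(-1)^{\sum_{j\in S}x_j}$. For a function $\Phi$ put $\hat\Phi(S)=\mathbb E[\Phi\chi_S]$. For a probability distribution $\eta$ put $\hat\eta(S)=\mathbb E_{\xi\sim\eta}\chi_S(\xi)$.

Given weights $r\ge0$ and a nonempty polytope $Q\subseteq[0,1]^N$, define

$$
\operatorname{dist}(z,Q)=\min_{x\in Q}\sum_jr_j|x_j-z_j| .
$$

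Changing $z_j$ changes this by at most $r_j$. By McDiarmid's inequality [22], for uniform $z$ a deviation of $s$ from the mean in a given direction has probability at most

$$
\exp(-2s^2/\|r\|_2^2). \tag{4}
$$

**Theorem 4** *For every $\varepsilon\in(0,1/2]$ there is a constant $C$ such that the following holds for all $N$ and all integers $q\ge C$. Let $X\subseteq\{0,1\}^N$, a function $\Phi\ge0$, and a distribution $\eta$ satisfy*

$$
\mathbb E[\Phi1_X]\ge\frac12,\qquad\sum_{|S|\le Cq^{13}}\hat\Phi(S)^2\hat\eta(S)^2\le e^q .
$$

*If $X\subseteq Q\subseteq[0,1]^N$ and $Q$ has size at most $e^q$, then for all weights $r\ge0$,*

$$
\mathbb E_z\operatorname{dist}(z,Q)\le\mathbb E_{\xi\sim\eta}[r\xi]+\varepsilon\|r\|_1+4\sqrt q\,\|r\|_2 .
$$

The hypothesis says that a point drawn with weight $\Phi$ and then perturbed by $\xi\sim\eta$ is hard to tell from a uniform point by low-degree polynomials. The conclusion says that a uniform point is then about as close to $Q$ as the perturbed point is to $X$. Comparing two distributions through their low-degree parts is the idea of pseudo-calibration [2], which was applied to linear programs in [8].

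**Proof.** Scale so that $\|r\|_1=1$, and put $\gamma=\mathbb E_z\operatorname{dist}(z,Q)-4\sqrt q\|r\|_2$. We may assume $\gamma\ge0$. By (4), the set $G=\{z:\operatorname{dist}(z,Q)\ge\gamma\}$ has probability at least $1-e^{-32q}$.

For $z\in G$ the affine function $rx-\gamma+\sum_jr_j(1-2x_j)z_j$ of $x$ is nonnegative on $Q$. By Farkas' lemma it is a nonnegative combination of the constant 1 and the slacks of a system describing $Q$, as in [27]. Fix a solution of that system above each $x\in X$. We obtain nonnegative functions $s_i$ and $\lambda_i$, with at most $e^q+1$ indices $i$, such that

$$
1_G(z)\Big(rx-\gamma+\sum_jr_j(1-2x_j)z_j\Big)=\sum_i\lambda_i(z)s_i(x)\qquad(x\in X,\ z\in\{0,1\}^N). \tag{5}
$$

Discard any $s_i$ that vanishes on $X$ and scale the others to have maximum 1. The left side is at most 1, so $\lambda_i\le1$.

Regard functions of $z$ as functions of a Gaussian vector $y$, by letting $z_j(y)$ be the indicator of $y_j>0$. Put $\rho=\cos(\pi\varepsilon/2)$, so that two Gaussians with correlation $\rho$ differ in sign with probability $\varepsilon/2$. Theorems 2 and 3 provide a degree $K=O(q^{13})$, a linear map $\Pi$, and polynomials $\psi_i$ of degree at most $K$ such that

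$$
\|U_\rho f-\Pi f\|_8\le e^{-8q}\|f\|_8,\qquad\|\Pi\lambda_i-\psi_i^2\|_4\le3e^{-8q}.
$$

Choose $C$ so that $4K\le Cq^{13}$.

Draw $x$ uniformly, draw $\xi\sim\eta$, and draw $y$ from the Gaussian measure conditioned on $z(y)=x\oplus\xi$. Say that $f(y)$ has *order* $d$ if it is a finite sum of functions that each depend on at most $d$ coordinates and have all moments finite. The conditional expectation $\bar f$ of such a function given $z(y)$ has degree at most $d$ on the cube. For $d\le4K$ the hypothesis gives

$$
\mathbb E[\Phi(x)f(y)]=\sum_{|S|\le d}\hat\Phi(S)\hat\eta(S)\hat{\bar f}(S)\le e^{q}\|f\|_2 .
$$

Apply this to $f^2$ and to the constant 1. The Cauchy–Schwarz inequality then yields

$$
\mathbb E\big[\Phi(x)|f(y)|\big]\le e^q\|f\|_4\qquad\text{for } f \text{ of order } 2K. \tag{6}
$$

Now apply $\Pi$ to both sides of (5), multiply by $\Phi(x)1_X(x)$, and take expectations. On the right, replacing each $\Pi\lambda_i$ by $\psi_i^2$ makes every term nonnegative. By (6), the right side is therefore at least $-6e^{-6q}$.

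On the left, replace $\Pi1_G$ by 1 and $\Pi(1_Gz_j)$ by $U_\rho z_j$. Each difference has order $K$ and $L^4$ norm at most $2e^{-8q}$, and their coefficients have absolute sum at most 2. By (6), the error is at most $4e^{-7q}$.

After the replacement, the expression in parentheses is the conditional mean of $\sum_jr_j|x_j-z_j(y')|-\gamma$, where $y'$ is a $\rho$-correlated copy of $y$. For each $x$ its expectation is at most $\mathbb E[r\xi]+\varepsilon/2-\gamma$. Thus

$$
\mathbb E[\Phi1_X]\,\big(\mathbb E[r\xi]+\varepsilon/2-\gamma\big)\ge-10e^{-6q}.
$$

Since $\mathbb E[\Phi1_X]\ge1/2$, it follows that $\gamma\le\mathbb E[r\xi]+\varepsilon$ when $C$ is large. $\square$

## 4 Fenchel Cuts in Random Integer Programs

It is convenient to generate $(P)$ together with the solution of its linear programming relaxation. Consider the following procedure.

1. Choose a uniformly random set $B$ of $m$ columns. Draw $A_B$ from its original distribution reweighted by $\det(A_B)^2$. Draw $a_j$ and $c_j$ for $j\notin B$ as before.
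2. Draw $u$ uniformly from $(0,1/(2k)]^m$ and $\hat x_B$ uniformly from $(0,1)^B$.
3. Put $c_B=uA_B$. For $j\notin B$ let $\hat x_j$ be 1 if $c_j>ua_j$ and 0 otherwise. Put $b=A\hat x$.

By complementary slackness, $\hat x$ and $u$ are optimal primal and dual solutions.

**Theorem 5** *If $m\le n^{1/5}$, the total variation distance between the programs produced by this procedure and the random programs of Section 2 tends to zero.*

**Proof.** Let $\mathfrak m$ be the product of the original distribution of $(A,c)$ with Lebesgue measure on $b$. The model of Section 2 is the normalized restriction of $\mathfrak m$ to a set $E_0$ of measure $(\mu_1D/(12k))^m$.

Let $E_1$ be the set of programs the procedure can produce. Apart from a null set of ties, $\hat x$ is the unique optimum, so the program determines $\hat x$, $B$, and $u$. For fixed $B$, $A$, and nonbasic $c_j$, the map $(u,\hat x_B)\mapsto(c_B,b)$ is piecewise affine with Jacobian $\det(A_B)^2$. Also $|ua_j|\le1/2$ for every $j$, so $c_B$ lies where its original density is $2^{-m}$. By change of variables, the procedure yields the normalized restriction of $\mathfrak m$ to $E_1$.

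An original column has covariance matrix $\frac{\mu_1}{3m}I$. Before reweighting, therefore,

$$
\mathbb E\det(A_B)^2=m!\Big(\frac{\mu_1}{3m}\Big)^m\ge(3e)^{-m}. \tag{7}
$$

It follows that

$$
\mathfrak m(E_1)=\binom nm\,m!\Big(\frac{\mu_1}{3m}\Big)^m(4k)^{-m}=(1-o(1))\,\mathfrak m(E_0).
$$

It remains to show that the procedure lands in $E_0$ w.h.p. For $j\notin B$,

$$
\mathbb E[a_{ij}\hat x_j\mid u]=\mathbb E[a_{ij}(1-ua_j)/2\mid u]=-\frac{\mu_1u_i}{6m}.
$$

So $b_i$ equals $-\mu_1Du_i/6+O(m)$ plus a centered variable of variance $O(D)$. Except with probability $O(D^{-1/3})$, the value $u_i$ is at least $D^{-1/3}$ from both ends of its range. In that case Chebyshev's inequality puts $b_i$ in its range except with probability $O(D^{-1/3})$. Since $mD^{-1/3}\to0$, the result follows. $\square$

We work with the procedure from now on. For $j\notin B$ put $r_j=|c_j-ua_j|$. For every $x\in[0,1]^n$,

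$$
v_{LP}-cx=\sum_{j\notin B}r_j|x_j-\hat x_j|+u(b-Ax). \tag{8}
$$

Since $|ua_j|\le1/2$, we also have the following.

**Observation 2** *Given $B$, $u$, and $A$, the pairs $(r_j,\hat x_j)$ with $j\notin B$ are independent. The density of $r_j$ is at most 1 and equals 1 on $[0,1/2]$. Given any value $r_j\le1/2$, the bit $\hat x_j$ is uniform.*

Let $J(T)$ be the set of columns meeting a set $T$ of rows. We treat two cases together.

- In the *knapsack case*, $w_j=\kappa_j$ and $\mu=\mu_2$.
- In the *integer case*, $w_j=1$ and $\mu=1$.

In both cases we put $\tau=6L/(\pi^2\mu D)$. We use the integrals

$$
\int_0^\infty\log(1+e^{-x})\,dx=\int_0^\infty\frac{x\,dx}{1+e^x}=\frac{\pi^2}{12}. \tag{9}
$$

The next proof counts the cheap ways to depart from $\hat x$, in the tradition of [13, 16].

**Theorem 6** *W.h.p., $v_{LP}-v(\mathcal P')\ge(1-o(1))\Gamma/\mu_2$ and $v_{LP}-v_{IP}\ge(1-o(1))\Gamma$.*

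**Proof.** Partition the rows into singletons in the knapsack case and into a single part in the integer case. Column $j$ then meets exactly $w_j$ parts. Put $s_i(x)=b_i+1/n-a^ix$. For each part $T$ define

$$
f_T(x)=\sum_{j\in J(T)\setminus B}\frac{r_j|x_j-\hat x_j|}{w_j\tau}+\sum_{i\in T}\frac{u_is_i(x)}\tau .
$$

Let $Z_T$ be the sum of $e^{-f_T(x)}$ over the 0/1 assignments to $J(T)$ that have $s_i(x)\ge0$ for all $i\in T$. Since $f_T$ is affine on the cube, $f_T\ge-\log Z_T$ on the convex hull of these assignments. By (8) and Observation 1, the difference to be bounded is at least

$$
-\tau\sum_T\log Z_T-m/n .
$$

Condition on all choices in the procedure except the values of the nonzero entries of $A_B$, and write $\mathbb E'$ for the conditional expectation. Let $d_i\ge1$ be the number of these entries in row $i$. The square of a linear form on $[-1,1]^d$ is everywhere at most $3d$ times its mean. The determinant is linear in each row. Applying this bound to the rows of $T$ in turn shows that their joint density, relative to the uniform distribution, is at most $\prod_{i\in T}3d_i$.

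For each row $i$ take the first basic column $j$ meeting it, and put $\beta_i=\min(\hat x_j,1-\hat x_j)$. Fix a 0/1 vector $x$. Under the uniform distribution, the values $s_i(x)=1/n+a^i(\hat x-x)$ are independent and have densities at most $1/\beta_i$. Summing over $x$ gives

$$
\mathbb E'Z_T\le\prod_{j\in J(T)\setminus B}\big(1+e^{-r_j/(w_j\tau)}\big)\ \prod_{i\in T}\frac{2^{d_i}\,3d_i\,\tau}{u_i\beta_i}.
$$

Since $\sum_id_i\le km$, the nonnegative sum $\sum_i\log(2^{d_i}3d_i/(u_i\beta_i))$ has mean $O(m)$. The positive part of $\log(Z_T/\mathbb E'Z_T)$ has mean at most 1. By Markov's inequality, w.h.p.

$$
-\tau\sum_T\log Z_T\ \ge\ \tau m\log\frac1\tau-\sum_{j\notin B}w_j\tau\log\big(1+e^{-r_j/(w_j\tau)}\big)-\tau m\sqrt L .
$$

The first term on the right is $(2-o(1))\Gamma/\mu$ and the last is $o(\Gamma)$. Given $B$ and $u$, the terms of the sum are independent and lie in $[0,k\tau]$. By Observation 2 and (9), the sum has mean at most $n\mu\tau^2\pi^2/12=\Gamma/\mu$. Its variance is $O(\tau\Gamma)=o(\Gamma^2)$, and Chebyshev's inequality completes the proof. $\square$

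## 5 Bounding Formulations of Random Integer Programs

We now prove the matching bounds.

**Theorem 7** *For every $\varepsilon\in(0,1)$ there is a $\delta>0$ such that, for $m$, $\ell$, and $\mathcal R$ as in Theorem 1, w.h.p.*

$$
v_{LP}-v_{IP}\le(1+30\varepsilon)\Gamma,\qquad v_{LP}-v(\mathcal R\cap\mathcal P_\ell)\le(1/\mu_2+30\varepsilon)\Gamma .
$$

Theorem 1 follows from Theorems 5, 6, and 7, applied with a smaller $\varepsilon$, and from the inclusions $\mathcal P'\supseteq\mathcal P_1\supseteq\mathcal R\cap\mathcal P_\ell$.

The proof rests on an entropy count. Filling a row to within $1/D$ requires entropy about $L$ among the variables that may change. An integer solution must supply entropy $L|T|$ to every set $T$ of rows. Theorem 4 will show that a small formulation enforces this only for small sets, in which a variable can contribute its entropy to each of its rows separately.

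**Proof.** There are four steps. The constant $\delta\le1/5$ is chosen last, small enough that $m^2D^{-\alpha}\to0$ for each of the finitely many exponents $\alpha>0$ arising below.

### Step 1: Choosing the perturbation

For constants $0<\theta<1$ and $\Lambda\ge5k$, let

$$
V=\{j\notin B:\ \theta L/D<r_j\le\Lambda L/D\},\qquad W=\{j\notin B:\ \kappa_j=1,\ r_j\le\theta L/D\}.
$$

Observation 2 and Chernoff's bound show that w.h.p. every row meets at least $3kL$ columns of $V$, at least $\Omega(L)$ columns of $W$, and $O(L)$ columns of $V\cup W$. Also, w.h.p. $\sum_{j\in W}r_j\le2\theta^2mL^2/D$. This is at most $\varepsilon\Gamma$ when $\theta$ is small.

In either of the two cases, put $\tau_j=(1+3\varepsilon)w_j\tau$. For $j\in V$ draw independent bits $\xi_j$, equal to 1 with probability $1/(1+e^{r_j/\tau_j})$. Let $I_j$ be minus the logarithm of the probability of the value drawn, and put $I_j=0$ for $j\notin V$. The $I_j$ are nonnegative and bounded by a constant.

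By (9), the entropy of such a bit, integrated over all $r_j>0$, is $\pi^2\tau_j/6=(1+3\varepsilon)w_jL/(\mu D)$. We can therefore fix $\theta$ and $\Lambda$ so that, in both cases and for every support of a nonbasic column $j$,

$$
\mathbb E[I_j\mid\text{support}]\ge(1+2\varepsilon)\frac{w_jL}{\mu D}.
$$

Call every set $T$ of rows *admissible* in the integer case. In the knapsack case, call $T$ admissible if $|T|\le m/\log m$. Given $\kappa_j$, a nonbasic column $j$ meets an admissible $T$ with probability at least $(1-o(1))w_j|T|/m$. Hence $\sum_{j\in J(T)}I_j$ has mean at least $(1+2\varepsilon-o(1))L|T|$. By Chernoff's bound,

$$
\sum_{j\in J(T)}I_j\ge(1+\varepsilon)L|T|
$$

except with probability $D^{-\Omega(|T|)}$. A union bound makes this hold w.h.p. for all admissible $T$.

By (9), the cost $r\xi=\sum_{j\in V}r_j\xi_j$ has mean at most $(1+3\varepsilon)^2\Gamma/\mu$. Its variance is $o(\Gamma^2)$, so w.h.p. it is at most $(1+24\varepsilon)\Gamma/\mu$.

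Thus, w.h.p. over the supports and the $r_j$, the vector $\xi$ has all of these properties with conditional probability at least $1/2$. Let $\eta$ be its distribution conditioned on having them. Then

$$
r\xi\le(1+24\varepsilon)\Gamma/\mu\quad\text{on the support of }\eta, \tag{10}
$$

and for every admissible $T$,

$$
\text{each assignment to } J(T)\cap V\text{ has probability at most }2D^{-(1+\varepsilon)|T|}. \tag{11}
$$

The uniform distribution on $\{0,1\}^V$ satisfies (11) for every $T$, because $|J(T)\cap V|\ge3L|T|$.

### Step 2: Weighting the feasible points

Round $\hat x_B$ to a 0/1 vector $x^0_B$ by the method of Beck and Fiala [3]. While fractional variables remain, they outnumber the rows containing more than $k$ of them. We can therefore move, keeping those rows fixed, until another variable becomes integral. At the end, $t=A_B(\hat x_B-x^0_B)$ satisfies $|t_i|\le k$ for all $i$.

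For $j\in V\cup W$ put $\bar a_{ij}=(1-2\hat x_j)a_{ij}$. Suppose $x$ agrees with $x_B^0$ on $B$ and with $\hat x$ outside $B\cup V\cup W$. With $\xi_j=|x_j-\hat x_j|$, we have

$$
b_i-a^ix=t_i-\sum_{j\in V\cup W}\bar a_{ij}\xi_j .
$$

Condition on $B$, $A_B$, $u$, $\hat x$, the supports, and the $r_j$. By Observation 2, the nonzero $\bar a_{ij}$ remain independent and uniform on $[-1,1]$.

Lueker [21] proved that, with probability $1-e^{-\Omega(N)}$, every point of $[-1,1]$ is within $e^{-\Omega(N)}$ of a subset sum of $N$ independent uniform variables on $[-1,1]$. Apply this to half of the entries of $W$ in row $i$. In the other half, except with probability $D^{-\Omega(1)}$, the positive entries sum to $\Omega(L)$ and the negative entries sum to $-\Omega(L)$. Their partial sums move in steps of at most 1.

It follows that there are $M=\Theta(L)$ and $h=D^{-\alpha}$, with $0<\alpha<1/2$, such that w.h.p. the following holds in every row: each point of $[-M-k,M+k]$ is within $h/4$ of a subset sum of the entries in $W$. Take $M$ to be a multiple of $h$, and condition on these entries as well.

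Call a number $y$ *good* for row $i$ if $t_i-1/D\le y+\zeta\le t_i$ for one of these subset sums $\zeta$. Put $y_i(\xi)=\sum_{j\in V}\bar a_{ij}\xi_j$ and

$$
X=\{\xi\in\{0,1\}^V:\ y_i(\xi)\text{ is good for row } i\text{, for every } i\}.
$$

Each column of $W$ meets only one row. Hence every $\xi\in X$ extends to a feasible point of $(P)$ whose slacks are all at most $1/D$.

Divide $[-M,M]$ into cells of length $h$. Each cell contains a good interval of length $1/D$. Let $\varphi_i$ equal $hD$ on one such interval in each cell, 0 on the rest of $[-M,M]$, and 1 outside $[-M,M]$. Redefine $\varphi_i(0)=0$. The average of $\varphi_i$ over any interval of length 2 is within $h$ of 1. Define

$$
\Phi(\xi)=\prod_{i=1}^m\varphi_i(y_i(\xi))=\sum_T\Phi_T(\xi),\qquad\Phi_T(\xi)=\prod_{i\in T}\big(\varphi_i(y_i(\xi))-1\big),
$$

where $T$ ranges over all sets of rows and $\Phi_\emptyset=1$.

Write $\mathbb E_A$ for expectation over the entries in $V$, which are independent from row to row. If $\Phi(\xi)>0$ and $\xi\notin X$, then $|y_i(\xi)|>M$ for some $i$. Each row has $O(L)$ entries in $V$, so Hoeffding's inequality gives, for every $\xi$,

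$$
\mathbb E_A\big[\Phi(\xi)1_{\xi\notin X}\big]\le m(1+h)^mD^{-\Omega(1)}=o(1). \tag{12}
$$

Next, for two vectors $\xi$ and $\xi'$, consider

$$
\big|\mathbb E_A\big[(\varphi_i(y_i(\xi))-1)(\varphi_i(y_i(\xi'))-1)\big]\big| .
$$

Each factor has absolute value at most $D$ and mean absolute value at most 3, so this quantity is at most $3D$. If the two vectors differ on a column meeting row $i$, that column's entry occurs in exactly one factor. Integrating over it first improves the bound to $3h$.

Let $T\neq\emptyset$, and let $\nu$ be a distribution, not depending on the entries in $V$, that satisfies (11) for all subsets of $T$. Let $z$ be a fixed vector and $f$ a fixed function with $|f|\le1$. Then

$$
\begin{aligned}
\mathbb E_A\Big(\mathbb E_{\xi\sim\nu}f(\xi)\Phi_T(z\oplus\xi)\Big)^2
&\le\mathbb E_{\xi,\xi'\sim\nu}\prod_{i\in T}\big(3h+3D\,1_{\xi=\xi'\text{ on }J(\{i\})\cap V}\big)\\
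&\le2\big(3h+3D^{-\varepsilon}\big)^{|T|}\ \le\ D^{-2\alpha'|T|}
\end{aligned}
\tag{13}
$$

for a constant $\alpha'>0$. The second inequality follows by expanding the product and applying (11) to each term.

Suppose $\nu$ satisfies (11) for every $T$. Taking $f=1$ and $z=0$ in (13) gives

$$
\mathbb E_A|\mathbb E_\nu\Phi-1|\le\sum_{T\ne\emptyset}D^{-\alpha'|T|}=o(1).
$$

Together with (12), this shows that w.h.p.

$$
\mathbb E_\nu[\Phi1_X]\ge1/2. \tag{14}
$$

In the integer case we may take $\nu=\eta$, so some point in the support of $\eta$ lies in $X$. By (8) and (10),

$$
v_{LP}-v_{IP}\le(1+24\varepsilon)\Gamma+\varepsilon\Gamma+m/D .
$$

Since $m/D=o(\Gamma)$, the first assertion follows.

### Step 3: Applying the general bound

From now on $\eta$ is the distribution of the knapsack case, and $r$ denotes the vector $(r_j)_{j\in V}$. Since $\|r\|_1=O(\Gamma)$, there is a constant $\varepsilon'\in(0,1/2]$ with $\varepsilon'\|r\|_1\le\varepsilon\Gamma$. Let $C$ be the constant of Theorem 4 for $\varepsilon'$, and put $q=\lceil2m^{1/14}\rceil$ and $K=Cq^{13}$. For large $n$ we have $K\le m/\log m$.

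The first hypothesis of Theorem 4 is (14) with $\nu$ uniform. For the second, define a seminorm by

$$
\|\Psi\|_*^2=\sum_{|S|\le K}\hat\Psi(S)^2\hat\eta(S)^2 .
$$

If $T$ is nonempty and admissible, Parseval's identity and (13) with $\nu=\eta$ give

$$
\mathbb E_A\|\Phi_T\|_*^2\le\mathbb E_A\mathbb E_z\big(\mathbb E_{\xi\sim\eta}\Phi_T(z\oplus\xi)\big)^2\le D^{-2\alpha'|T|}.
$$

If $T$ is not admissible, then $|T|>K$. Apply (13) with $\nu$ uniform and $f=\chi_S$. There are at most $(|V|+1)^K\le m^{2K}$ sets $S$ to consider, so

$$
\mathbb E_A\|\Phi_T\|_*^2\le m^{2K}D^{-2\alpha'|T|}\le(mD^{-\alpha'})^{2|T|}.
$$

By the triangle inequality,

$$
\mathbb E_A\|\Phi\|_*\le1+\sum_{s\ge1}(m^2D^{-\alpha'})^s=1+o(1).
$$

Hence $\|\Phi\|_*^2\le e^q$ w.h.p.

Let $Q(b,x_B^0)$ be the projection onto the coordinates $V$ of

$$
\{x\in\mathcal R\cap\mathcal P_\ell:\ \ x_B=x_B^0,\ \ x_j=\hat x_j\ \ (j\notin B\cup V\cup W),\ \ a^ix\ge b_i-1/D\ \ (i=1,\dots,m)\}.
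$$

On this face of the cube, a set $F$ of at most $\ell$ rows meets $O(\ell L)$ free variables. The condition $x\in P_F$ says that these variables form a convex combination of at most $2^{O(\ell L)}$ given points. The size of $Q(b,x_B^0)$ is therefore at most

$$
\exp(m^{1/14})+(m+1)^\ell\,2^{O(\ell L)}+2n+m\le e^q .
$$

After we complement the coordinates with $\hat x_j=1$, this polytope contains $X$. Complementing changes neither its size nor its average distance from a uniform vertex. Moreover $\|r\|_2^2=O(mL^3/D^2)$, so $\sqrt q\,\|r\|_2=o(\Gamma)$. Theorem 4 and (10) now give, w.h.p.,

$$
\mathbb E_z\operatorname{dist}\big(z,Q(b,x_B^0)\big)\le(1/\mu_2+26\varepsilon)\Gamma. \tag{15}
$$

### Step 4: Passing to the actual objective

We need (15) at the vertex $\hat x_V$ rather than on average. The formulation depends on $b$, which carries some information about $\hat x_V$. We show that this information is too small to matter.

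For this step, condition only on $B$, $A$, $u$, all the $r_j$, and the $\hat x_j$ with $j\notin B\cup V$. These data determine $V$ and $W$. Because $\mathcal R$ does not depend on $c$, they also determine $Q(b,x_B^0)$ for every possible $b$ and $x_B^0$. By Observation 2, $\hat x_V$ and $\hat x_B$ are still independent and uniform.

We may assume that the counts in Step 1 hold. We may also assume $|\det A_B|\ge L^{-m}$. Indeed, by (7) and the reweighting, the contrary event has probability at most $(3e/L^2)^m$.

Call $z\in\{0,1\}^V$ *exceptional for $b$* if there is an $x_B^0\in\{0,1\}^B$ for which $Q(b,x^0_B)$ is nonempty and $\operatorname{dist}(z,Q(b,x_B^0))$ exceeds its mean by more than $\varepsilon\Gamma$. By (4), for every $b$ the fraction of exceptional vertices is at most $2^me^{-\Omega(mL)}$.

Given $\hat x_V=z$, the vector $b=A\hat x$ has density at most $1/|\det A_B|\le L^m$. For all $z$ it lies in one fixed box, whose side in direction $i$ is at most the number of columns of $B\cup V$ meeting row $i$. These sides sum to $O(mL)$, so the box has volume at most $O(L)^m$. Integrating over the box,

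$$
\Pr(\hat x_V\text{ is exceptional for }b)\le O(L)^m\,L^m\,2^m\,e^{-\Omega(mL)}=o(1).
$$

Combining this with (15), w.h.p.

$$
\operatorname{dist}\big(\hat x_V,Q(b,x_B^0)\big)\le(1/\mu_2+27\varepsilon)\Gamma .
$$

Take a point $x\in\mathcal R\cap\mathcal P_\ell$ in the set defining $Q(b,x_B^0)$ that attains this distance. In (8), the columns of $W$ contribute at most $\varepsilon\Gamma$ and the slacks contribute at most $m/D=o(\Gamma)$. Hence $v_{LP}-cx\le(1/\mu_2+30\varepsilon)\Gamma$. $\square$

## 6 Conclusions

For the random sparse programs considered here, Fenchel cuts from single constraints close about a fraction $1/\mu_2$ of the integrality gap. This fraction depends only on the column lengths, which supports the emphasis Crowder, Johnson, and Padberg placed on sparsity. A formulation of polynomial size attains it. To exceed it by a fixed amount, a formulation chosen from the constraints alone needs more than $\exp(m^{1/14})$ inequalities. The result is asymptotic and does not predict the percentages on structured test problems such as Boyd's.

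Several questions remain open. Columns with a single nonzero were needed so that the weight $\Phi$ factors over the rows, and the restriction $m\le n^\delta$ was needed to sum the errors over the rows. We expect that both assumptions can be weakened and that nonnegative coefficients can be treated, but we have not proved this. The exponent $1/14$ comes from Theorem 3 and is unlikely to be best possible.

Theorem 1 does not apply to closures that may lack a small description, such as the Chvátal–Gomory closure, or to semidefinite relaxations. A version of Theorem 3 for matrix-valued functions would be the natural route to the latter. Finally, Theorem 4 makes no reference to knapsack constraints, and it can be applied to any set of 0/1 points for which the required Fourier estimate is available.
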